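# Prediction with expert advice under dependent log-concave noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhatt and Kostina showed that if the losses of $m$ experts are observed through independent symmetric log-concave noises of variance $\sigma^2$, the regret over a long horizon $n$ is at least of order $\sqrt{(1+\sigma)n\log m}$. We determine how far this bound extends when the noise vector has a known log-concave density with dependent coordinates. It holds whenever the covariance is at least $\sigma^2I$. With enough experts, it fails under arbitrarily small pairwise correlations.

More precisely, let $\sigma\ge2$ and $\Gamma=\log^2\sigma/\log(m\sigma)$. Consider noises whose variances are at most $\sigma^2$ and for which some difference of two coordinates has variance at least $\sigma^2$. The least possible asymptotic coefficient of $\sqrt n$ in the regret lies between $c\,e^{c\Gamma}$ and $Ce^{C\Gamma}\sqrt{\log m}$, for universal constants $c,C>0$. In particular, noise of standard deviation $e^{\sqrt{\log m}}$ can cost only a constant factor. The lower bound rests on a reverse Cramér–Rao inequality for smooth log-concave densities.

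## 1 Introduction

In prediction with expert advice, a learner distributes weight over $m\ge2$ experts for $n$ rounds and tries to do almost as well as the best of them. Bhatt and Kostina [BK25] study this problem with additive noise in the feedback. An adversary fixes loss vectors $\ell_1,\dots,\ell_n\in[0,1]^m$. In round $t$:

- The learner chooses a distribution $p_t$ over the experts, using $y_1,\dots,y_{t-1}$.
- It suffers $\langle p_t,\ell_t\rangle$ and observes $y_t=\ell_t+Z_t$.

The $Z_t$ are independent copies of a random vector $Z$ with known law. The minimax regret and its asymptotic coefficient are

$$R_n(Z)=\inf_p\sup_{\ell^n}\Big\{\sum_{t=1}^n\langle \mathsf E p_t,\ell_t\rangle-\min_j\sum_{t=1}^n\ell_{tj}\Big\},\qquad \rho(Z)=\liminf_{n\to\infty}\frac{R_n(Z)}{\sqrt n}.$$

Large noise need not be harmful. As [BK25] observes, a widely spaced two-point noise can be removed exactly. Their remedy is log-concavity. If the coordinates of $Z$ are i.i.d., symmetric and log-concave with variance $\sigma^2$, then for large $n$

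$$R_n(Z)=\Omega\big(\sqrt{(1+\sigma)n\log m}\big),\tag{1}$$

and uniform noise attains this rate.

Independence across experts is a separate assumption, and it fails when measurements share a source of error. We ask how much of (1) follows from convexity alone. Throughout, a *log-concave noise* is a vector with a log-concave density on $\mathbb R^m$.

**Definition 1.** A noise has *level* $\sigma$ if $\operatorname{Var}Z_j\le\sigma^2$ for all $j$ and $\operatorname{Var}(Z_i-Z_j)\ge\sigma^2$ for some $i,j$.

The second condition excludes noise that is common to all experts and therefore cancels. Uncorrelated noise with largest variance $\sigma^2$ has level $\sigma$. So does noise whose variances all equal $\sigma^2$ and whose correlations are at most $1/2$.

We write $c,C$ for positive universal constants that may change between occurrences. Differential entropy is $h$, relative entropy is $D(\cdot\|\cdot)$, and the operator norm is $\|\cdot\|$. Logarithms are natural.

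## 2 Main results

For $\sigma\ge2$ put

$$\Gamma=\frac{\log^2\sigma}{\log(m\sigma)}.$$

- **Covariance bounded below (Theorem 2).** Every log-concave noise with $\operatorname{Cov}Z\succeq\sigma^2I$ satisfies, for all $n$,
$$R_n(Z)\ge c\min\{n,\sqrt{(1+\sigma)n\log m}\}.$$
Thus (1) needs no symmetry, and independence can be weakened to zero correlation.

- **Weak correlation (Theorem 1).** If $0<\eta\le1/2$ and $m\ge(3/\eta)^8$, some log-concave noise with all variances $\sigma^2$ and all correlations in $[0,\eta]$ satisfies, for all $n$,
$$R_n(Z)\le C\eta^{-1}e^{C\Gamma}\sqrt{n\log m}.$$
For fixed $\eta$ and $\sigma\le e^{\sqrt{\log m}}$, this is the noiseless rate.

- **Arbitrary dependence (Theorems 1 and 3).** With the infimum taken over log-concave noises of level $\sigma$,
$$c\max\{\sqrt{\log m},\,e^{c\Gamma}\}\ \le\ \inf_Z\rho(Z)\ \le\ Ce^{C\Gamma}\sqrt{\log m}.\tag{2}$$

For example, fix $a>0$, take $m=\lceil\sigma^a\rceil$, and let $\sigma\to\infty$. The least coefficient is then $\sigma^{\Theta(1/(1+a))}$. So regret remains polynomial in $\sigma$ with polynomially many experts, but the exponent can be made arbitrarily small.

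## 3 Related work

Prediction of individual sequences from noisy observations was studied in [WM01], and later in [RM19, WGS23, BK24]. The closest result is (1). Its proof in [BK25] applies a strong data-processing inequality to each expert separately and requires a product channel. We know of no earlier regret lower bound for general dependent log-concave noise, or of an earlier example showing that (1) fails under weak correlation.

The coordinatewise argument does not extend even to uncorrelated noise. Rotate a uniform cube of variance $\sigma^2$ by a normalized Hadamard matrix. Its law overlaps its translate by a coordinate vector in mass at most $e^{-\sqrt m/(4\sigma)}$. For $m\gg\sigma^2$, a unit change in one loss is therefore almost perfectly visible when the other losses are known.

We borrow several tools. The connection between zeros of characteristic functions and unbiased location estimation is classical; see [Bon75]. Regret bounds from second moments alone appear in [MEH25].

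Theorem 2 combines an entropy argument of Cover and Zhang [CZ94] with the slicing theorem of Klartag and Lehec [KL24b], which builds on [Gua24]. It also uses the comparison of Fisher and mutual information in [BÖ21]; see also [ACT20].

Theorem 4 uses Eldan's stochastic localization [Eld13], a matrix concentration argument as in [Tro11], triangular transport as in [Kno57, Tal96], and a transport inequality from [BL00, CE17].

## 4 Upper bounds

**Theorem 1.** Let $m\ge2$ and $\sigma\ge2$.

(a) There is a log-concave noise of level $\sigma$, with symmetric and pairwise uncorrelated coordinates, such that $R_n(Z)\le Ce^{34\Gamma}\sqrt{n\log m}$ for all $n$.

(b) Let $0<\eta\le1/2$ and $m\ge(3/\eta)^8$. There is a log-concave noise with symmetric coordinates, all of variance $\sigma^2$, and pairwise correlations in $[0,\eta]$, such that $R_n(Z)\le C\eta^{-1}e^{34\Gamma}\sqrt{n\log m}$ for all $n$.

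As in [BK25], the learner runs exponential weights on loss estimates. Clipping removes the need for tail conditions.

**Lemma 1.** Suppose that $\mathsf E\widehat\ell(\ell+Z)=\ell$ and $\mathsf E\widehat\ell_j(\ell+Z)^2\le v$ for all $\ell\in[0,1]^m$ and all $j$. Then $R_n(Z)\le2\sqrt{3vn\log m}$.

*Proof.* Clip each estimate to $[-1/\alpha,1/\alpha]$. This introduces a bias of at most $\alpha v$. By [BK25, Lemma 1], exponential weights with rate $\alpha$ has regret at most $\alpha^{-1}\log m+\alpha\sum_{t,j}p_{tj}\widetilde\ell_{tj}^{\,2}$ on the clipped estimates $\widetilde\ell_t$. Taking expectations gives $R_n\le\alpha^{-1}\log m+3\alpha vn$. Optimize over $\alpha$. ∎

**Proposition 1.** Let $\sigma\ge2$, let $K\ge1$ be an integer, and put $\lambda=\sigma^{1/K}$. There is a log-concave vector $Z$, indexed by a rooted tree with at most $\sigma^{4K}$ nodes, with the following properties. Its coordinates are symmetric and uncorrelated. Their variances are at most $\sigma^2$, with equality at the root. There are functions $\widehat u_v$ such that, for every real vector $u$,

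$$\mathsf E\,\widehat u_v(u+Z)=u_v,\qquad \operatorname{Var}\widehat u_v(u+Z)\le C(1+\lambda^2\bar u_v^2).$$

Here $\bar u_v^2$ is the average of $u_w^2$ over the children $w$ of $v$, and is zero at a leaf.

In the construction, the noise at a node is nearly a signed sum of cosines of the noises at its children. The children's noise is only $\lambda$ times smaller, so their losses perturb this sum by only $O(\lambda)$. We tune each frequency to a zero of a characteristic function, so the learner can subtract the sum without introducing bias. The proof is in Appendix A.

### 4.1 Application of Proposition 1: proof of Theorem 1

Set $K=\lfloor\log m/(16\log\sigma)\rfloor$. If $K=0$, then $\sigma\le e^{17\Gamma}$, and i.i.d. Gaussian noise proves both parts by Lemma 1. Otherwise the tree has at most $m^{1/4}$ nodes and $\lambda\le e^{34\Gamma}$.

**Uncorrelated noise.** Use one tree, and give the remaining experts independent standard Gaussian noise. Lemma 1 gives (a).

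**Equal variances.** Let $q=\lceil\eta^{-2}\rceil$ and choose a prime $p\in[2\sqrt m,4\sqrt m]$. Then $q\le p$ and $qp\le m^{3/4}$. Take independent trees indexed by $\{1,\dots,q\}\times\mathbb F_p$, and fill the remaining coordinates with independent standard Gaussians. Call the resulting vector $Z$.

Consider the $p^2$ lines $\{(i,\alpha i+\beta):1\le i\le q\}$. Two lines share at most one point, and each point lies on $p$ lines. Since $p^2-p\ge m$, we can assign distinct lines $L_j$ to the non-root experts $j$, each avoiding the tree that contains $j$, if there is one. Identify trees with their roots and define

$$Z'_r=Z_r\ \text{ for roots }r,\qquad Z'_j=Z_j+q^{-1/2}\sum_{r\in L_j}Z_r\ \text{ otherwise}.$$

Each coordinate is a sum of independent symmetric variables and has variance in $[\sigma^2,2\sigma^2]$. Covariances of distinct coordinates lie in $[0,\sigma^2/\sqrt q]$. Rescale each coordinate to have variance $\sigma^2$. The result is $AZ$ for an invertible matrix $A$, so it is log-concave.

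The learner computes $A^{-1}y=u+Z$, where $u=A^{-1}\ell$ satisfies $\|u\|_\infty\le3\sqrt q$. It estimates $\ell$ by $A\widehat u$, using the observation itself on the Gaussian coordinates. This estimate is unbiased. Estimates from different trees are independent, so each coordinate has second moment at most $Cq\lambda^2$. Lemma 1 gives (b). ∎

## 5 Lower bounds

**Theorem 2.** If $Z$ is a log-concave noise with $\operatorname{Cov}Z\succeq\sigma^2I$ for some $\sigma>0$, then for all $n\ge1$ and $m\ge2$,
$$R_n(Z)\ge c\min\{n,\sqrt{(1+\sigma)n\log m}\}.$$

The uniform-noise estimator of [BK25] and Lemma 1 show that this bound is sharp.

**Theorem 3.** Every log-concave noise of level $\sigma\ge2$ satisfies $\rho(Z)\ge c\max\{\sqrt{\log m},e^{c\Gamma}\}$.

Both proofs use the following form of Fano's inequality.

**Lemma 2.** Let $P_0,\dots,P_N$ be joint laws of a loss vector and some side information. Let $Q_j$ be the resulting law of the noisy loss and the side information. Call an expert *good* for $j$ if its mean loss under $P_j$ is less than $\gamma$ above the best mean loss. Suppose that each expert is good for at most $\beta N$ indices $j\ge1$, where $\beta\le1/2$, and that

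$$\frac nN\sum_{j=1}^ND(Q_j\|Q_0)\le\frac14\log\frac1\beta.$$

Then $R_n(Z)\ge\gamma n/8$.

*Proof.* Choose $j\ge1$ uniformly, draw the rounds independently from $P_j$, and reveal the side information along with the feedback. Let $\pi$ be the probability that an expert drawn from $p_t$ is good. If the data came from $Q_0$, this probability would be at most $\beta$. Data processing gives $\pi\log(1/\beta)-h_2(\pi)\le\frac14\log(1/\beta)$, where $h_2$ is binary entropy. If $\pi\ge7/8$, then $h_2(\pi)\le0.55\log(1/\beta)$, which is a contradiction. So each round contributes at least $\gamma/8$. ∎

For two hypotheses with mean losses $\frac12\mathbf 1\pm z$, we may take $\beta=1/2$ and $\gamma=|z_i-z_j|/2$ for any $i,j$.

### 5.1 Covariance bounded below: proof of Theorem 2

Write $\Sigma=\operatorname{Cov}Z$ and let $f$ be the density of $Z$. The slicing theorem [KL24b, (3) and (6)] states that

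$$h(Z)\ge\tfrac12\log\det\Sigma-Cm.\tag{3}$$

This plays the role of the one-dimensional density bound in [BK25, Proposition 1].

Let $Z'$ be an independent copy of $Z$. Independently, let $G$ be a standard Gaussian vector conditioned on $[-1,1]^m$. Define

$$W=Z'-\sigma G,\qquad U=G-\mathsf E[G\mid W],\qquad \ell=\tfrac12\mathbf 1+\tfrac14U.$$

Then $\ell\in[0,1]^m$. This is $P_0$, with side information $W$.

**The feedback carries little information.** Given $W$, the observation $y=\ell+Z$ is a translate of $Z+\epsilon Z'$, where $\epsilon=1/(4\sigma)$. Gibbs' inequality and log-concavity give

$$h\Big(\frac{Z+\epsilon Z'}{1+\epsilon}\Big)\le-\mathsf E\log f\Big(\frac{Z+\epsilon Z'}{1+\epsilon}\Big)\le h(Z).$$

Hence $I(G;y\mid W)\le h(Z+\epsilon Z')-h(Z)\le m/(4\sigma)$.

The conditional law $\mu$ of $G$ given $W$ is $1$-strongly log-concave. Talagrand's inequality therefore gives $|\mathsf E_\nu G-\mathsf E_\mu G|^2\le2D(\nu\|\mu)$ for every $\nu$. Thus $\widehat U=\mathsf E[U\mid y,W]$ satisfies

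$$\mathsf E|\widehat U|^2\le\min\Big\{m,\frac m{2\sigma}\Big\}\le\frac{2m}{1+\sigma}.\tag{4}$$

**The losses still fluctuate.** Since $\operatorname{Cov}W\preceq2\Sigma$, the Gaussian entropy bound and (3) give

$$h(U)\ge h(G\mid W)=h(G)+h(Z')-h(W)\ge-Cm.$$

So $B=\mathsf E\,UU^{\top}\preceq I$ has $\det B\ge c_1^m$ for a universal $c_1\in(0,1)$. In particular, $\operatorname{tr}B\ge c_1m$ and $B\succeq c_1^mI$.

**Planting an expert.** At least $c_1m/2$ indices have $B_{jj}\ge c_1/2$. For each of them, let $P_j$ have density $1-\delta U_j$ relative to $P_0$, where $\delta\le1/4$. Then $dQ_j/dQ_0=1-\delta\widehat U_j$. Bounding relative entropy by $\chi^2$ and using (4), the average divergence is at most $4\delta^2/(c_1(1+\sigma))$.

Under $P_j$, expert $i$ has mean loss $\frac12-\delta B_{ij}/4$. With $\gamma=\delta c_1/16$, it is good only if $B_{ij}>c_1/4$. Since $\sum_jB_{ij}^2\le1$, this happens for at most $16/c_1^2$ indices $j$. For $m\ge m_0:=(32/c_1^3)^2$, apply Lemma 2 with

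$$\beta=m^{-1/2},\qquad\delta=c\min\{1,\sqrt{(1+\sigma)\log m/n}\}.$$

For $m<m_0$, use the two densities $1\pm\delta(U_1-U_2)$. Their divergences are at most $4m_0\delta^2/(1+\sigma)$, and the mean of $\ell_1-\ell_2$ has absolute value at least $\delta c_1^{m_0}/2$. Lemma 2 again gives the claim. ∎

### 5.2 Arbitrary dependence

The Cramér–Rao inequality bounds covariance below by inverse Fisher information. Theorem 3 needs a bound in the opposite direction.

**Theorem 4 (reverse Cramér–Rao inequality).** Let $X$ have density $e^{-V}$ on $\mathbb R^m$, where $m\ge2$, $V$ is smooth, and $0\preceq\nabla^2V\preceq I$. Write $\Sigma=\operatorname{Cov}X$, and let $J=\mathsf E\nabla^2V(X)$ be its Fisher information matrix. Let $\Pi$ be the identity, or an orthogonal projection onto a hyperplane with $\|\Pi\Sigma\Pi\|\ge\|\Sigma\|/12$. If $J\succeq\kappa\Pi$ for some $\kappa>0$, then

$$\log\|\Sigma\|\le C\big(\Lambda+\sqrt{\Lambda\log m}\big),\qquad\Lambda=\log\frac{\log(4m)}\kappa.$$

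The hyperplane case is needed because regret ignores a common shift of all losses. The proof, in Appendix C, shows that the geometric growth in Proposition 1 is unavoidable. Appendix B deduces Theorem 3.

The $\sqrt{\log m}$ in Theorem 4 cannot be removed. Remark 1 gives examples with $J\succeq cI$ and $\log\|\Sigma\|\ge c\sqrt{\log m}$.

## 6 Discussion

Log-concavity forces the $\sqrt\sigma$ penalty in (1) when the noise is large in every direction. Large marginal variances and small pairwise correlations force only the much weaker penalty in (2), up to constants in the exponent and a factor $\sqrt{\log m}$.

We have not determined those constants. For large $m$, the largest level compatible with the noiseless rate lies between $\exp(\sqrt{\log m})$ and $\exp(C\sqrt{\log m\log\log m})$. Theorem 3 is asymptotic in $n$, whereas Theorems 1 and 2 hold at every horizon. Both lower bounds use real-valued losses.

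## A Proof of Proposition 1

**The density.** Fix a small universal $\epsilon>0$, and put $N=\lceil\sigma^2\rceil$ and $b=\epsilon^2\sqrt N$. Take a tree of height $K$, with leaves at height $0$, in which every internal node has $2N$ children. It has at most $(2N+1)^K\le\sigma^{4K}$ nodes. Give half of each node's children the sign $\chi_w=1$ and the rest $\chi_w=-1$.

For frequencies $\omega_0,\dots,\omega_{K-1}\in[\pi/2,3\pi/2]$, let $\psi_w(x)=\epsilon\chi_w\cos(\omega_kx)$ when $w$ has height $k$. On the cube $\{|x_v|\le1\}$, consider the density proportional to

$$\exp\Big(-12\epsilon\sum_vx_v^2-\sum_{v\text{ internal}}|e_v|\Big),\qquad e_v=bx_v-\sum_{w\text{ child of }v}\psi_w(x_w).\tag{5}$$

Since $|\psi_w''|\le24\epsilon$, both functions $12\epsilon\sum_{w\text{ child of }v}x_w^2\pm e_v$ are convex. Their maximum is convex, so (5) is log-concave.

**Symmetries.** Negating $x_v$ and exchanging its positive and negative child subtrees preserves (5). This operation fixes every coordinate outside the subtree of $v$. Hence all coordinates are symmetric and pairwise uncorrelated. Sibling subtrees of the same sign can also be permuted, so nodes of equal height have the same marginal law.

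**The marginals are almost uniform.** Let $\pi_k$ be the root density of an isolated tree of height $k$. We claim that $\log\pi_k$ has oscillation at most $0.01$ on $[-1,1]$, for every choice of frequencies. This holds for $k=0$ if $\epsilon$ is small.

For $k\ge1$,

$$\pi_k(x)\propto e^{-12\epsilon x^2}f(bx),$$

where $f$ is the density of $S=e+\sum_w\psi_w(x_w)$. Here $e$ is standard Laplace, the $2N$ variables $x_w$ have law $\pi_{k-1}$, and all are independent. Call this the *product law*. The density $f$ is symmetric. It is log-concave by the convexity argument above and Prékopa's theorem.

By induction, $c\epsilon^2N\le\operatorname{Var}S\le4N$, with $c$ independent of $\epsilon$. For a symmetric log-concave density, $f(0)$ is comparable to $(\operatorname{Var}S)^{-1/2}$. Hence $c\epsilon^2\le bf(0)\le C\epsilon$. The hazard rate of $f$ is increasing, so for $x\ge0$,

$$f(0)\ge f(x)\ge2f(0)\,\mathbb P(S>x)\ge f(0)\big(1-2f(0)x\big).$$

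The oscillation of $\log\pi_k$ is therefore at most $C\epsilon$. Choosing $\epsilon$ small closes the induction. The same estimate gives

$$\mathbb P(|S|\le b)\ge c\epsilon^2.\tag{6}$$

In the full tree, the isolated law of the subtree at $v$ is reweighted by a function $M_v(x_v)$. The variable $x_v$ enters the other factors only through $\psi_v(x_v)$, inside one absolute value. Thus $\log M_v$ has oscillation at most $2\epsilon\le0.01$. Every marginal is consequently within a factor $e^{0.02}$ of uniform.

**Choice of frequencies.** For $v$ at height $k<K$, the quantity $\mathsf E\cos(\omega_kx_v)$ is continuous in all the frequencies and is within $0.03$ of $\sin\omega_k/\omega_k$. It is positive when $\omega_k=\pi/2$ and negative when $\omega_k=3\pi/2$. By the Poincaré–Miranda theorem, some choice makes all $K$ quantities vanish. Fix that choice. Since $x_w$ is symmetric,

$$\mathsf E\,\psi_w(x_w+t)=0\quad\text{for every non-root }w\text{ and every }t\in\mathbb R.\tag{7}$$

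**The estimators.** At height $k$, put $Z_v=s_kx_v$, with $s_k$ chosen so that $\operatorname{Var}Z_v=\lambda^{2k}$. Then $\lambda^k\le s_k\le2\lambda^k$. At a leaf, let $\widehat u_v(y)=y_v$. At height $k\ge1$, let

$$\widehat u_v(y)=y_v-\frac{s_k}b\sum_{w\text{ child of }v}\psi_w(y_w/s_{k-1}).$$

This is unbiased by (7). Its error at $y=u+Z$ is

$$\frac{s_k}b\Big[e_v+\sum_w\big(\psi_w(x_w)-\psi_w(x_w+u_w/s_{k-1})\big)\Big].$$

Under the product law, the bracket has variance at most $2+CN\bar u_v^2/s_{k-1}^2$. Relative to that law, the true law of $(e_v,(x_w)_w)$ has density proportional to

$$\mathbb 1\{|S|\le b\}\,e^{-12\epsilon(S/b)^2}M_v(S/b).$$

By (6), the normalized density is bounded by a universal constant, so the variance increases by at most that factor. Since $s_k/b\le C$ and $Ns_k^2/(b^2s_{k-1}^2)\le C\lambda^2$, the proposition follows. ∎

**Remark 1.** Let $X=Z+G$, with $G$ an independent standard Gaussian. Its potential satisfies $0\preceq\nabla^2V\preceq I$, and $\widehat u$ is unbiased for translations of $X$. The symmetry at $v$ negates $\widehat u_v$ and fixes the estimators outside the subtree of $v$. So $\operatorname{Cov}\widehat u(X)$ is diagonal, with entries at most $C\lambda^2$. The Cramér–Rao inequality gives $J\succeq c\lambda^{-2}I$. With $K=\lceil\log\sigma\rceil$ and $m$ the number of nodes, we obtain $J\succeq cI$ and $\log\|\operatorname{Cov}X\|\ge c\sqrt{\log m}$.

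## B Proof of Theorem 3

Write $\rho=\rho(Z)$, which is finite by Lemma 1. Since $\operatorname{Cov}Z$ is positive definite, Theorem 2 gives $\rho\ge c\sqrt{\log m}$.

Put $L^2=C_0\log(m\sigma)$ for a large universal $C_0$, and let $A_0=\operatorname{Cov}Z/(2L^2\sigma^2)$. Call a symmetric matrix $A$ *admissible* if $A\succeq A_0$ and $A_{jj}\le L^{-2}$ for every $j$. Let $J_A$ be the Fisher information of $Z+A^{1/2}G$, where $G$ is an independent standard Gaussian.

The vector $X=A^{-1/2}Z+G$ has a smooth log-concave density $e^{-V}$, with

$$\nabla V(X)=\mathsf E[G\mid X],\qquad\nabla^2V(X)=I-\operatorname{Cov}(G\mid X).$$

Its Fisher information is $J=A^{1/2}J_AA^{1/2}$. Admissibility and the Cramér–Rao inequality give

$$\operatorname{Cov}X\preceq3L^2\sigma^2I,\qquad(3L^2\sigma^2)^{-1}I\preceq J\preceq I.\tag{8}$$

**Lemma 3.** If $A$ is admissible and $a=e_i-e_j$ is a difference of coordinate vectors, then $a^{\top}J_A^{-1}a\le C_1\rho^2$, with $C_1$ universal.

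*Proof.* Assume $i\ne j$. Let $\mathcal A=\{\|A^{1/2}G\|_\infty\le1/2\}$ and $p=\mathbb P(\mathcal A^c)\le2me^{-L^2/8}$. Define

$$b=A^{1/2}a,\qquad v=\frac{J^{-1}b}{|J^{-1}b|},\qquad g=\langle v,G\rangle,\qquad\iota=v^{\top}Jv.$$

For large $C_0$, (8) gives $10\sqrt p\le\iota\le1$. Also $\langle b,v\rangle\ge|b|\iota$ and $\langle b,v\rangle^2/\iota=a^{\top}J_A^{-1}a$.

Under $P_0$, condition on $\mathcal A$ and set $\ell=\frac12\mathbf 1+A^{1/2}G$. Observing $y$ is then equivalent to observing $X$. Under $P_0$, the variable $g$ is bounded and centered. For small $\delta$, we may therefore define $P_\pm$ by the densities $1\pm\delta g$. The mean of $\langle a,\ell\rangle$ under $P_\pm$ has absolute value at least

$$\delta\big(\langle b,v\rangle-|b|\sqrt{3p}\big)\ge\delta\langle b,v\rangle/2.$$

Write $\pi=\mathbb P(\mathcal A\mid X)$, using the unconditioned law. The $\chi^2$ bound gives

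$$D(Q_\pm\|Q_0)\le\frac{\delta^2}{1-p}\,\mathsf E\,\frac{\mathsf E[g\mathbb 1_{\mathcal A}\mid X]^2}{\pi}.$$

The event $\pi\ge1/2$ contributes at most $4\iota+4\sqrt{3p}$ to the expectation. Its complement has probability at most $2p$ and contributes at most $\sqrt{6p}$, by Cauchy–Schwarz. Hence $D(Q_\pm\|Q_0)\le6\delta^2\iota$.

For large $n$, apply Lemma 2 with $\delta^2=\log2/(24n\iota)$. It gives $R_n\ge c\sqrt n\,\langle b,v\rangle/\sqrt\iota$. ∎

We now choose $A$ so that these scalar bounds become a matrix inequality. Let $(Tx)_j=x_j-x_1$ and $\kappa=1/(4C_1L^2\rho^2)$. Iterate

$$A_{k+1}=A_0+2\kappa\,TJ_{A_k}^{-1}T^{\top}.$$

By Lemma 3, every iterate is admissible. Adding independent noise decreases Fisher information, so the sequence is increasing. It is bounded and therefore converges. Since $A_0\succ0$, some iterate $A=A_k$ satisfies $A_{k+1}\preceq2A$.

For $a\perp\mathbf 1$ we have $T^{\top}a=a$, and so $a^{\top}Aa\ge\kappa\,a^{\top}J_A^{-1}a$. Let $\Pi$ project onto $A^{1/2}(\mathbf 1^\perp)$. The last inequality says $\Pi J^{-1}\Pi\preceq\kappa^{-1}I$, which is equivalent to $J\succeq\kappa\Pi$.

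Choose $a=e_i-e_j$ with $\operatorname{Var}\langle a,Z\rangle\ge\sigma^2$. Since $|A^{1/2}a|\le2/L$,

$$\|\Pi\operatorname{Cov}(X)\Pi\|\ge L^2\sigma^2/4\ge\|\operatorname{Cov}X\|/12.$$

Theorem 4 now gives $\log\sigma\le C(\Lambda+\sqrt{\Lambda\log m})$, and hence $\Lambda\ge c\Gamma$. Substituting the value of $\kappa$ yields

$$\rho\log(m\sigma)\ge c\,e^{c\Gamma}.$$

If $\sigma\le m$, then $\log(m\sigma)\le C\rho^2$. If $\sigma>m$, then $\log(m\sigma)\le4\Gamma$. In both cases $\rho\ge c\,e^{c\Gamma}$, after decreasing $c$. ∎

## C Proof of Theorem 4

### C.1 Two tools

The first tool says that Fisher information cannot be concealed by a small change of measure.

**Lemma 4.** Let $\mu$ have density $e^{-V}$, with $V$ smooth and $0\preceq\nabla^2V\preceq2I$. Let $J$ be its Fisher information. For every matrix $0\preceq Q\preceq I$ and every probability measure $\nu$,

$$\operatorname{tr}(QJ)\le19\big[\mathsf E_\nu\operatorname{tr}(Q\nabla^2V)+D(\nu\|\mu)\big].$$

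*Proof.* Put $q=\langle\nabla V,Q\nabla V\rangle$, so that $\mathsf E_\mu q=\operatorname{tr}(QJ)$. The map $x\mapsto x-\frac14Q\nabla V(x)$ is a diffeomorphism, because $\frac14Q\nabla V$ is $\frac12$-Lipschitz. It decreases $V$ by at least $3q/16$, and its Jacobian is at least $\exp(-\frac12\operatorname{tr}Q\nabla^2V)$. Changing variables gives

$$\mathsf E_\mu\exp\big(\tfrac3{16}q-\tfrac12\operatorname{tr}Q\nabla^2V\big)\le1.$$

The Donsker–Varadhan inequality then gives $\frac3{16}\mathsf E_\nu q\le\frac12\mathsf E_\nu\operatorname{tr}(Q\nabla^2V)+D(\nu\|\mu)$.

The transport inequality of [BL00, CE17] provides a coupling $X\sim\mu$, $Y\sim\nu$ with

$$\mathsf E\big[V(Y)-V(X)-\langle\nabla V(X),Y-X\rangle\big]\le D(\nu\|\mu).$$

By convexity and the Hessian bound, the bracket is at least $\frac14|\nabla V(Y)-\nabla V(X)|^2$. Thus $\mathsf E_\mu q\le2\mathsf E_\nu q+8D(\nu\|\mu)$. Combine the two estimates. ∎

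The second tool is stochastic localization. We use the following facts from [KL24a]. Let $X$ be log-concave, let $\zeta$ be an affine map, and observe $Y_t=t\zeta(X)+W_t$, where $W$ is an independent Brownian motion. The posterior multiplies the density of $X$ by a factor proportional to $\exp(\langle Y_t,\zeta\rangle-t|\zeta|^2/2)$. Posterior expectations satisfy

$$d\,\mathsf E_tg=\langle\operatorname{Cov}_t(g,\zeta),d\widetilde W_t\rangle$$

for a Brownian motion $\widetilde W$. The process $A_t=\operatorname{Cov}_t\zeta$ has drift $-A_t^2$. If $\zeta(X)$ is isotropic in $\mathbb R^m$, the covariance estimate of [KL24a] is

$$\mathbb P\Big(\sup_{t\le t_0}\|A_t\|\ge2\Big)\le e^{-c/t_0}\qquad\text{for }t_0\le c/\log^2m.\tag{9}$$

### C.2 Growth of the eigenvalue count

Assume the hypotheses of Theorem 4. They imply $\kappa\le1$ and $\Sigma^{-1}\preceq J\preceq I$. Write $\Pi=I-uu^{\top}$, where $u$ is zero or a unit vector. Put

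$$s_0^2=\|\Pi\Sigma\Pi\|,\qquad t_0=\frac{c_0\kappa^2}{\log^2(4m)},\qquad M=\frac{2\cdot10^5}{\kappa t_0^2},$$

where $c_0$ is a small universal constant. Then $\log M\le C\Lambda$. Let $N(s)$ count the eigenvalues of $\Pi\Sigma\Pi$ that are at least $s^2$.

**Lemma 5.** Suppose that $s\ge M$, and that either $s=s_0$ or $N(s)\ge M$. Then $N(s/M)\ge N(s)\,s/M$.

This implies Theorem 4. There is nothing to prove if $s_0<M^4$. Otherwise, apply the lemma at $s_0,s_0/M,\dots$ for as long as the next scale is at least $\sqrt{s_0}$. Each step multiplies the count by at least $\sqrt{s_0}\ge M$, and there are at least $\log s_0/(4\log M)$ steps. Hence

$$\log m\ge\frac{\log^2s_0}{8\log M}.$$

Since $\|\Sigma\|\le12s_0^2$, the theorem follows.

### C.3 Proof of Lemma 5

Put $k=N(s)$ and $r=s/M$. Within the range of $\Pi$, let $E$ and $F$ be the spectral subspaces of $\Pi\Sigma\Pi$ for eigenvalues at least $s^2$ and less than $r^2$, respectively. Let $H=F^\perp$ and $d=\dim H\le N(r)+1$. Then $H$ contains $E$ and $u$. Write $P_E,P_F,P_H$ for the orthogonal projections. Since $\|P_F\Sigma P_F\|\le r^2$, we have $\Sigma^{-1}\succeq r^{-2}P_F$.

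Let $\xi=\xi(X)\in\mathbb R^k$ consist of the coordinates of $X$ in an eigenbasis of $E$, centered and scaled to have identity covariance.

We will construct a measure close to the given one on which the potential is nearly flat in many directions. Its cost in relative entropy will be of order $d/s$, plus a small multiple of $k$. Lemma 4 will then force $d$ to be large.

**Step 1: gain strong convexity.** Localize with $\zeta=\Sigma^{-1/2}(x-\mathsf EX)$. Stop at time $t_0$, or earlier if $\|A_t\|$ reaches $2$. By (9), early stopping has probability at most $0.01$.

The stopped process $\operatorname{tr}\operatorname{Cov}_t\xi$ starts at $k$, is at most $2k$, and has drift at least $-4k$. Its final value is therefore at least $k/2$ with probability at least $1/4$.

The matrix martingale $J_t=\mathsf E_t\nabla^2V$ has coefficients $L_i=\operatorname{Cov}_t(\nabla^2V,\zeta_i)$. For every unit vector $v$, Cauchy–Schwarz gives

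$$\sum_i|L_iv|^2\le\|A_t\|\,\mathsf E_t|\nabla^2V\,v|^2\le2.$$

The second derivative of $S\mapsto\operatorname{tr}e^S$ in direction $L$ is at most $\operatorname{tr}(e^SL^2)$. Itô's formula thus gives $\mathsf E\operatorname{tr}e^{\alpha(J_t-J)}\le me^{\alpha^2t}$ for the stopped process and all real $\alpha$. At the final time,

$$\mathbb P(\|J_t-J\|>\kappa/1000)\le2m\exp\big(-\kappa^2/(4\cdot10^6t_0)\big)\le0.01.$$

Some posterior $\mu=e^{-U}$ at time $t_0$ consequently satisfies

$$t_0\Sigma^{-1}\preceq\nabla^2U\preceq2I,\qquad J':=\mathsf E_\mu\nabla^2U\succeq\kappa\Pi-\frac\kappa{1000}I,\tag{10}$$

$$\operatorname{Cov}_\mu X\preceq2\Sigma,\qquad\operatorname{tr}\operatorname{Cov}_\mu\xi\ge k/2.\tag{11}$$

Fix it. From now on $X\sim\mu$, while $\Sigma$ and the affine map $\xi$ remain unchanged.

**Step 2: construct a random translation.** Localize again, now observing $Y_t=t\xi(X)+W_t$ for $0\le t\le1$. Put $Y=Y_1$ and

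$$B_t=P_H(\mathsf E_tX-\mathsf EX),\qquad\Phi_t=P_H\operatorname{Cov}_t(X,\xi),\qquad\Xi_t=\operatorname{Cov}_t\xi.$$

Then $dB_t=\Phi_t\,d\widetilde W_t$. By (10) and the Brascamp–Lieb inequality, $\operatorname{Cov}_tX\preceq\Sigma/t_0$. Together with the definition of $\xi$, this gives

$$\Xi_t\preceq t_0^{-1}I,\qquad\|\Phi_t\|^2\le\|\Sigma\|/t_0^2,\qquad\Phi_t^{\top}P_E\Phi_t\succeq s^2\Xi_t^2.\tag{12}$$

By (11), the eigenvalues $a_i$ of $\Xi_0$ are at most $2$ and sum to at least $k/2$. The Gaussian entropy bound gives $I(X;Y)\le k$. Comparison with the best linear estimator gives

$$\mathsf E\int_0^1\operatorname{tr}\Xi_t^2\,dt=\operatorname{tr}\operatorname{Cov}\big(\mathsf E[\xi\mid Y]\big)\ge\sum_i\frac{a_i^2}{1+a_i}\ge\frac k{12}.\tag{13}$$

**Step 3: make the translation cheap.** We construct a square-integrable random vector $\bar X$, independent of the second localization, such that

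$$\mathsf E\,U(\bar X+B_1/s)-h(\bar X)\le\Delta:=\frac{4d}s+\frac{4k}{M^2t_0}.\tag{14}$$

Choose orthonormal coordinates whose first $d$ axes span $H$. Let $z$ be uniform on $(0,1)^m$ and independent of everything above. Let $T$ and $T_Y$ be the Knothe maps sending $z$ to the law of $X$ and to its conditional law given $Y$. Their coordinates are successive conditional quantiles.

These maps are triangular. Their $i$th coordinate depends only on $z_1,\dots,z_i$ and is locally absolutely continuous in $z_i$, with positive derivative. Integrable averages of such maps have the same properties, by Tonelli's theorem. The image of $z$ under a triangular map $S$ has entropy $\sum_i\mathsf E\log\partial_iS_i$. For the two Knothe maps, the $i$th terms average to $h(X_i\mid X_{<i})$ and $h(X_i\mid X_{<i},Y)$.

Let $\bar T=\mathsf E_YT_Y$. Gibbs' inequality and concavity of the logarithm give

$$\mathsf E\,U(\bar T)\ge h(\bar T(z))\ge h(X\mid Y)\ge h(X)-k.$$

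On the other hand, $\mathsf E\,U(T_Y)=h(X)$. Since $\nabla^2U\succeq t_0r^{-2}P_F$, it follows that

$$\mathsf E|P_F(T_Y-\bar T)|^2\le2r^2k/t_0.\tag{15}$$

Let $S_Y$ be the average of $T_Y$ over its first $d$ arguments, and let $\bar S=\mathsf E_YS_Y$. Triangularity gives $P_HS_Y=P_H\mathsf E[X\mid Y]$. Thus, by (15) and Jensen's inequality,

$$S_Y=\bar S+B_1+e,\qquad\mathsf E_Ye=0,\qquad\mathsf E|e|^2\le2r^2k/t_0.$$

Set $\theta=2/s\le1/2$ and define

$$X_Y=(1-\theta)T(z)+\theta S_Y(z),\qquad\bar X=\mathsf E_YX_Y.$$

Convexity gives $\mathsf E\,U(\bar X)\le\mathsf E\,U(X_Y)\le h(X)$. Moreover,

$$\bar X+B_1/s=\tfrac12X_Y+\tfrac12(\bar X-\theta e).$$

Using $\mathsf E_Ye=0$ and $\nabla^2U\preceq2I$, we obtain

$$\mathsf E\,U(\bar X+B_1/s)\le h(X)+\frac{\theta^2}2\mathsf E|e|^2\le h(X)+\frac{4k}{M^2t_0}.$$

It remains to bound the entropy of $\bar X$, which is a triangular function of $z$. Its first $d$ diagonal derivatives are those of $T$ multiplied by $1-\theta$. For $i>d$, concavity shows that its $i$th entropy term is at least

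$$(1-\theta)h(X_i\mid X_{<i})+\theta h(X_i\mid X_{<i},Y)=h(X_i\mid X_{<i}).$$

The equality holds because $Y$ depends on $X$ only through its first $d$ coordinates. Therefore $h(\bar X)\ge h(X)+d\log(1-\theta)\ge h(X)-4d/s$. This proves (14).

**Step 4: apply Lemma 4.** Let $\nu_t$ be the law of $\bar X+B_t/s$ conditional on $Y_t$. By Itô's formula, the nonnegative function

$$\phi(t)=\mathsf E\,D(\nu_t\|\mu)=\mathsf E\,U(\bar X+B_t/s)-h(\bar X)$$

has derivative

$$\phi'(t)=\frac1{2s^2}\,\mathsf E\,\mathsf E_{\nu_t}\operatorname{tr}(\Phi_t\Phi_t^{\top}\nabla^2U)\ge0.$$

By (14), $\phi\le\Delta$ on $[0,1]$. Suppose $Q_t$ is a function of $Y_t$ with $0\preceq Q_t\preceq I$ and $Q_t\preceq s^{-2}\Phi_t\Phi_t^{\top}$. Applying Lemma 4 to $\nu_t$ and integrating gives

$$\mathcal I:=\mathsf E\int_0^1\operatorname{tr}(Q_tJ')\,dt\le57\Delta.\tag{16}$$

*Case $k\ge M$.* Obtain $Q_t$ by truncating the eigenvalues of $s^{-2}\Phi_t\Phi_t^{\top}$ at $1$. By (12), $\operatorname{tr}Q_t\ge t_0^2\operatorname{tr}\Xi_t^2$. By (10), $\operatorname{tr}(Q_tJ')\ge\frac\kappa2\operatorname{tr}Q_t-\kappa$. Then (13) gives

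$$\mathcal I\ge\kappa\Big(\frac{t_0^2k}{24}-1\Big)\ge\frac{\kappa t_0^2k}{48}.$$

*Case $s=s_0$.* Here $\|\Sigma\|\le12s^2$, so (12) allows $Q_t=t_0^2\Phi_t\Phi_t^{\top}/(12s^2)$. By (11),

$$\mathsf E\int_0^1|\Phi_t^{\top}u|^2dt=\operatorname{Var}\langle u,B_1\rangle\le24s^2.$$

By (10), $J'\succeq0.999\kappa P_E-0.001\kappa uu^{\top}$. Using (12) and (13),

$$\mathcal I\ge\frac{\kappa t_0^2}{12}\Big(\frac{0.999k}{12}-0.024\Big)\ge\frac{\kappa t_0^2k}{240}.$$

In either case, (16), the choice of $M$, and $Mt_0\ge1$ imply

$$\frac ds+\frac kM\ge\frac{\kappa t_0^2k}{240\cdot228}\ge\frac{3k}M.$$

Thus $d\ge2ks/M$. Since $ks/M\ge1$, we conclude that $N(s/M)\ge d-1\ge ks/M$. ∎
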